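# Sharp Bounds on Variable-Branching Trees for Sample Approximations of Bilevel Stochastic Problems with One Leader's Variable

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ivanov and Ignatov reduced sample approximations of bilevel problems with a linear follower and a probabilistic or quantile criterion to mixed integer programs. We bound the number of leaves in the smallest branch-and-bound tree for these programs when the dimensions are fixed, the sample size $N$ grows, and branching is on binary variables. Suppose that the leader has one variable ranging over an interval, the follower's matrix does not depend on it, the follower's other data are affine in it, and the leader's loss is convex. Then $N^{(1/4+o(1))\log_2N}$ leaves suffice for every sample. We construct one problem with a fixed distribution for which this many leaves are almost surely necessary, under both criteria. The lower bound holds even if each node receives all linear inequalities that are valid for its scenario constraints and involve $N^{o(1)}$ scenarios. For polynomial data, where the matrix may depend on the leader's variable, the worst-case size of trees with such inequalities is $\exp(N^{1/2+o(1)})$.

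**Keywords:** Bilevel programming · Sample approximation · Probabilistic criterion · Quantile criterion · Branch-and-bound · Lower bound

## 1 Introduction

In a bilevel stochastic problem, a leader fixes a strategy, random parameters are observed, and a follower responds by solving an optimization problem. Reliability requirements lead to two criteria for the leader: the probability that the loss stays below a given level, and a quantile of the loss [2]. For a linear follower, Ivanov and Ignatov [1] replace the distribution by a sample of size $N$, give conditions for convergence, and rewrite the sample problems as mixed integer programs. Their reduction builds on [3, 4]. Each scenario has a binary variable that switches the follower's optimality conditions on or off. Further binary variables encode complementarity.

Convergence requires $N\to\infty$, while the dimensions of the bilevel problem stay fixed. We ask how the work of a branch-and-bound solver grows in this regime.

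Exponential lower bounds for variable branching go back to [5, 6]. General and sparse disjunctions are treated in [7, 8]. Upper bounds on tree size are known for random packing problems [9] and for random two-stage packing problems [10]. The strength of sparse cuts in stochastic integer programs is studied in [11]. These works concern other families of programs. We know of no published superpolynomial lower bound, or matching upper bound, for the programs obtained by sampling one fixed bilevel problem.

We obtain matching bounds for two classes. In the first class, the leader has one variable, the follower's matrix does not depend on it, the other data of the follower are affine in it, and the leader's feasible set and loss are convex. The worst-case tree size is $N^{(1/4+o(1))\log_2N}$. In the second class, the data are polynomial, and trees use all valid inequalities on $N^{o(1)}$ scenarios. The worst-case size is $\exp(N^{1/2+o(1)})$. Both lower bounds hold almost surely, for both criteria, and for any nonnegative big-M functions. The examples satisfy the convergence conditions of [1] and can be solved by sorting. The difficulty therefore comes from the reduction together with the branching scheme.

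Several ideas are borrowed. The halving argument for trees appears in [12], the use of centerpoints in [13], and the square-root balancing in [14]. Our count of leaves follows the Prover–Delayer method [15]. We certify fractional points by local distributions, as in lower bounds for Sherali–Adams relaxations [16].

## 2 Statement

Let $X$ be a random vector with values in a closed set $\mathcal X$, and let $U\subset\mathbb R^r$ be nonempty and compact. Given $u\in U$ and $x\in\mathcal X$, the follower solves

$$\min_{y\in\mathbb R^s}\{c(u,x)^\top y\mid A(u,x)y\ge b(u,x),\ y\ge0\},\tag{1}$$

where $A$ has $k$ rows. The leader's loss is $\Psi(u,y,x)$, and $\Phi(u,x)$ is its infimum over the solutions of (1). One either maximizes $P_\varphi(u)=\mathbf P\{\Phi(u,X)\le\varphi\}$ or minimizes the $\alpha$-quantile of $\Phi(u,X)$. Replacing $\mathbf P$ by the empirical distribution of independent observations $x^1,\dots,x^N$ gives problems with optimal values $\alpha_N$ and $\varphi_N$. We assume that $\varphi_N$ is finite.

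We assume the conditions of [1, Theorem 1]. The function $\Psi$ is measurable and lower semicontinuous in $(u,y)$. The functions $A,b,c$ are continuous in $u$ and measurable in $x$. The closure $Y^*$ of the set of all solutions of (1) is bounded. A compact set $\Lambda^*$ contains an optimal dual solution whenever (1) is solvable.

In the reduction of [1], scenario $\nu$ has a *block* of variables $y^\nu$, $\lambda^\nu$, $\delta_\nu\in\{0,1\}$, $\eta^\nu\in\{0,1\}^k$, $\zeta^\nu\in\{0,1\}^s$. With $A,b,c$ evaluated at $(u,x^\nu)$, its constraints are

$$\Psi(u,y^\nu,x^\nu)-\varphi\le(1-\delta_\nu)\gamma_1,\tag{2}$$

$$-(1-\delta_\nu)\gamma_2\le Ay^\nu-b\le(\eta^\nu+(1-\delta_\nu)\mathbf 1)\circ\gamma_3,\qquad 0\le\lambda^\nu\le((2-\delta_\nu)\mathbf 1-\eta^\nu)\circ\gamma_4,\tag{3}$$

$$-(1-\delta_\nu)\gamma_5\le c-A^\top\lambda^\nu\le(\zeta^\nu+(1-\delta_\nu)\mathbf 1)\circ\gamma_6,\qquad 0\le y^\nu\le((2-\delta_\nu)\mathbf 1-\zeta^\nu)\circ\gamma_7.\tag{4}$$

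Here $\circ$ is the componentwise product. The $\gamma_i$ are nonnegative functions, such as large constants, that bound the corresponding expressions for $u\in U$, $y^\nu\in Y^*$, $\lambda^\nu\in\Lambda^*$. By [1, Theorems 2 and 3], the sample problems are equivalent to

$$\tfrac1N\textstyle\sum_\nu\delta_\nu\to\max\quad\text{subject to }u\in U\text{ and (2)–(4)},\tag{5}$$

$$\varphi\to\min\quad\text{subject to }u\in U,\ \text{(2)–(4), and }\textstyle\sum_\nu\delta_\nu\ge\alpha N.\tag{6}$$

A scenario is *on* if $\delta_\nu=1$ and *off* if $\delta_\nu=0$. Its *pattern* is $(\eta^\nu,\zeta^\nu)$. A pair $(y,\lambda)$ *complies* with a pattern $(\eta,\zeta)$ if

$$(\mathbf 1-\eta)\circ(Ay-b)=\eta\circ\lambda=0,\qquad(\mathbf 1-\zeta)\circ(c-A^\top\lambda)=\zeta\circ y=0.$$

We use two properties of (2)–(4).

- **(F1)** If the scenario is on, the constraints imply that $(y^\nu,\lambda^\nu)$ is an optimal primal-dual pair that complies with the pattern, and that $\Psi\le\varphi$. The converse holds when $(y^\nu,\lambda^\nu)\in Y^*\times\Lambda^*$.
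- **(F2)** If the scenario is off, the constraints hold for all $u\in U$, all $(y^\nu,\lambda^\nu)\in Y^*\times\Lambda^*$, and all patterns.

The root of a *tree* is the set of solutions of (2)–(4) with $u\in U$ and binary $\delta,\eta,\zeta$. Each inner node is split in two by fixing one binary variable to 0 and to 1. A point, possibly fractional, is *improving* if $\sum_\nu\delta_\nu\ge N\alpha_N+1$ in problem (5), or if $\varphi<\varphi_N$ and $\sum_\nu\delta_\nu\ge\alpha N$ in problem (6).

For a node $F$ and an integer $t\ge1$, consider all linear inequalities that are valid on $F$ and involve only $u$, $\varphi$ and the blocks of at most $t$ scenarios. Let $R_t(F)$ be the set of points satisfying them. The node is *$t$-closed* if $R_t(F)$ contains no improving point. Denote by $T_N(t)$ the least number of leaves in a tree whose leaves are all $t$-closed. This number does not increase with $t$.

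If (2)–(4) are linear, $R_1(F)$ is contained in the linear relaxation of the node. Then $T_N(t)$ is a lower bound for any solver that branches on binary variables and adds cuts of the above kind, however it finds them. Cuts that rely on an objective cutoff or on the last constraint of (6) are not included.

Taking expectations in a valid inequality gives the following test.

- **(R)** A point belongs to $R_t(F)$ if, for every set $S$ of at most $t$ scenarios, there is a random element of $F$ whose mean agrees with the point in $u$, in $\varphi$, and in the blocks of $S$.

## 3 Upper Bounds

Put $B=2^{k+s}$. The *piece* of scenario $\nu$ for a given pattern is the set of $u\in U$ at which some optimal primal-dual pair complies with the pattern and has $\Psi\le\varphi$. For problem (6), throughout this section, replace the last inequality by $\Psi<\varphi_N$. A scenario *succeeds* on the union of its $B$ pieces and *fails* elsewhere. Let $m$ be the largest number of scenarios that succeed at one point. Then $m=N\alpha_N$ in (5), and $m<\alpha N$ in (6).

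In each of the following cases, a node is 1-closed and its continuous relaxation contains no improving point.

- **(E1)** At least $N-m$ scenarios are off.
- **(E2)** The pieces of the on scenarios with completely fixed patterns have no common point.

**Theorem 1.** *Let $U$ be convex, $A$ independent of $u$, $b$ and $c$ affine in $u$, and $\Psi$ convex in $(u,y)$. For every sample, each of problems (5) and (6) has a tree with $T$ leaves, all satisfying (E1) or (E2), such that*

1. *$\log_2T=O(\log^2N)$;*
2. *$\log_2T\le\frac14\log_2^2N+O(\log N)$ if $r=1$.*

*The implied constants depend only on $r,k,s$.*

*Proof.* The pieces are projections of convex sets, so they are convex. Let $V\subset U$ be a nonempty finite set that meets every nonempty intersection of pieces. At a node, let $W$ be the set of points of $V$ lying in the pieces of all on scenarios. If $W=\emptyset$, then (E2) holds.

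We build the tree in *rounds*. A round chooses $\hat v\in\operatorname{conv}W$ and lists the unfixed scenarios that fail at $\hat v$. It branches on their variables $\delta_\nu$ in turn. In the off child, it continues along the list. In the on child, it branches on the whole pattern and starts a new round at each of the $B$ resulting nodes. We stop as soon as (E1) holds, or $W=\emptyset$ at the start of a round.

All on scenarios succeed at $\hat v$. Hence (E1) holds at the latest when the list is exhausted. A round therefore has at most $BN+1$ exits.

*Assertion 1.* Pick a point of $U$ and a point in every nonempty intersection of pieces. Replace $U$ and each piece by the convex hull of the picked points that it contains. Nonempty intersections remain nonempty. By Helly's theorem, the lexicographic minimum of an intersection of these polytopes is the lexicographic minimum of an intersection of at most $r$ of them. These minima give a set $V$ with $|V|\le(BN+1)^r$.

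Take for $\hat v$ a centerpoint of $W$ [17, Section 1.4]: every closed half-space containing $\hat v$ contains at least $|W|/(r+1)$ points of $W$. A convex set that misses $\hat v$ then contains at most $r|W|/(r+1)$ of them. Thus a path has at most $(r+1)\ln|V|+1$ rounds, which proves assertion 1.

*Assertion 2.* The endpoints of the pieces cut $U$ into at most $4BN+1$ points and open intervals. Let $V$ contain one point from each. Every $W$ consists of consecutive points of $V$.

For each scenario, count the changes between success and failure along $W$. Let $n(W)$ be the total, so that $n(V)\le2BN$. Choose for $\hat v$ the last point of $W$ with $n(W\cap(-\infty,\hat v])\le n(W)/2$. A piece that misses $\hat v$ lies on one side of it. Consequently, a round that starts with $j$ on scenarios has $n(W)\le2BN2^{-j}$.

Put the scenarios that fail on all of $W$ first in the list. Switching one of them on makes $W$ empty. Call a round *productive* if (E1) does not hold after all of them are off. Only productive rounds lead to further rounds with $W\ne\emptyset$.

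Consider a productive round at that moment. Let $Z$ be the set of off scenarios. Fix $v\in W$, and let $Z_v$ be the set of scenarios failing at $v$. Since $|Z|<N-m\le|Z_v|$,

$$|Z\setminus Z_v|<|Z_v\setminus Z|\le n(W)\le2BN2^{-j}.\tag{7}$$

The middle inequality holds because each scenario in $Z_v\setminus Z$ succeeds somewhere on $W$.

On the path from the root to the start of this round, each scenario in $Z_v$ that was branched on is off. The path is therefore determined by $v$, the $j$ patterns, and the on/off decisions for scenarios outside $Z_v$. These decisions form $j$ runs of "off", each followed by "on". By (7), each run has at most $2BN2^{-j}$ possible lengths.

With $D=\log_2(2B^2N)$, the number of productive rounds is thus at most

$$|V|\sum_{j\ge0}2^{j(D-j)}=|V|\,2^{D^2/4}\sum_{j\ge0}2^{-(j-D/2)^2}=O\big(N2^{D^2/4}\big).$$

The number of leaves is at most $(BN+1)^2$ times one plus this number. ∎

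The next bound does not need convex pieces.

**Theorem 2.** *Let $U$ be semialgebraic. Let $\Psi$ and the entries of $A,b,c$ be polynomials in $(u,y)$ whose degrees are bounded independently of $x$. Then $\ln T_N(1)=O(\sqrt N\ln^2N)$ for both problems, uniformly over all samples.*

*Proof.* Apply the Tarski–Seidenberg theorem with the coefficients as extra variables. It shows that each success set is described by a bounded number of polynomials of bounded degree. Any $O(N)$ such polynomials have $O(N^r)$ sign vectors [17, Section 6.2]. Hence some set $V$ of $O(N^r)$ points meets every nonempty intersection of success sets.

We branch only on $\delta$. Let $W$ be the set of points of $V$ at which all on scenarios succeed, and let $\sigma$ be $N-m$ minus the number of off scenarios. If $\sigma=0$, then (E1) holds. If $W=\emptyset$, the node is empty in (5), and $\varphi\ge\varphi_N$ is valid on it in (6). In these cases the node is 1-closed.

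Otherwise, at least $\sigma$ unfixed scenarios fail at each point of $W$. Some unfixed scenario therefore fails at $\sigma|W|/N$ or more points of $W$, and we branch on it. While $\sigma\ge\sqrt N$, each "on" decision multiplies $|W|$ by at most $1-N^{-1/2}$. This part of a path has at most $\sqrt N\ln|V|+1$ such decisions. The rest of the path has at most $\sqrt N$ "off" decisions. The positions of these two groups of decisions determine the path, so there are at most $(N+1)^{\sqrt N(\ln|V|+1)+1}$ leaves. ∎

## 4 Examples

Both examples have $U=[0,1]$ and the same random vector $X=(p,q,h)$, with $\mathcal X$ equal to its support. We call the open interval $(p,q)$ the *gap* of a scenario. Put

$$w(u)=e^{1-1/u}\quad(0<u\le1),\qquad w(0)=0.$$

The variable $h$ is uniform on $[0,1]$ and independent of the gap. There are two kinds of gap.

- With probability $2/3$ the gap is *short*. Then $q$ is uniform on $[0,2]$, and $p\in[0,1]$ solves $p+w(p)=q$.
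- With probability $1/3$ the gap is *long*. Then $p=-1$, and $q$ has distribution function $w-w^2/2$ on $[0,1]$. The remaining mass of $q$ is uniform on $[1,2]$.

A short gap contains $u\in U$ exactly when $u<q<u+w(u)$. Therefore

$$\mathbf P\{p<u<q\}=\tfrac13w(u)+\tfrac13\big(1-w(u)+\tfrac12w(u)^2\big)=\tfrac13+\tfrac16w(u)^2.\tag{8}$$

The leader's loss in both examples is $\Psi=2y_2+h$.

**Example 1.** The follower chooses among three resources:

$$(3+u-p)y_1+3y_2+(3+q-u)y_3\to\min,\qquad y_1+y_2+y_3\ge1,\quad y\ge0.$$

The unique dual solution is $\lambda_x(u)=3+\min\{u-p,\,0,\,q-u\}$.

For $u\le p$, the unit vector $y=e_1$ is optimal and complies with the *left* pattern $\eta=0$, $\zeta=(0,1,1)$. For $u\ge q$, the vector $y=e_3$ is optimal and complies with the *right* pattern $\eta=0$, $\zeta=(1,1,0)$. Inside the gap, the only solution is $e_2$. Taking $p=q=0$ shows that $[2,3]\subset\Lambda^*$. The assumptions of Theorem 1 hold.

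**Example 2.** The follower chooses between two resources:

$$(3-u)y_1+\big(3+pq+(2-p-q)u\big)y_2\to\min,\qquad y_1+(1+u)y_2\ge1,\quad y\ge0.$$

The second price equals $(3-u)(1+u)+(u-p)(u-q)$, which is at least $3/4$.

Outside the gap, $y=e_1$ is optimal and the unique dual solution is $\lambda=3-u$. This pair complies with the *standard* pattern $\eta=0$, $\zeta=(0,1)$. Inside the gap, the only solution has $y_2=1/(1+u)\ge1/2$. The assumptions of Theorem 2 hold.

In both examples the prices are bounded away from zero, $b=1$, and the follower's optimal value is at most 3. Thus the conditions of [1, Corollary 1] hold.

For $\varphi<1$, a scenario succeeds at $u$ exactly when $h\le\varphi$ and $u\notin(p,q)$. By (8), $P_\varphi(u)=\varphi(2/3-w(u)^2/6)$ for $0\le\varphi<1$. We take $\varphi=1/2$ in (5) and $\alpha=1/3$ in (6). Both original problems have the unique solution $u=0$, and the convergence theorems of [1] apply.

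Put $\Delta=\sqrt N\ln N$. By the Vapnik–Chervonenkis inequality [18, Theorem 12.5], the probability that the frequency of some box $Q\subset\mathbb R^3$ differs from its probability by more than $\Delta/N$ is at most $8(N+1)^6e^{-(\ln N)^2/32}$. These bounds are summable. Hence, almost surely, for all large $N$,

$$\big|\#\{\nu\mid x^\nu\in Q\}-N\mathbf P(Q)\big|\le\Delta\quad\text{for every box }Q.\tag{9}$$

From now on we assume that $N$ is large, that (9) holds, that the observed values of $h$ are distinct, and that all observed gaps are nonempty. Let $m(\varphi)$ be the largest number of scenarios that succeed at one point at level $\varphi$. The success event is a difference of two nested boxes, so

$$|m(\varphi)-2N\varphi/3|\le2\Delta,\qquad0\le\varphi<1.\tag{10}$$

**Lemma 1.** *There is $\varphi'\in[1/4,3/4]$ such that any branching decisions that give a $t$-closed node in (6) also give a $t$-closed node in (5) at level $\varphi'$.*

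*Proof.* By (10), $\varphi_N=\min\{\varphi\mid m(\varphi)\ge N/3\}$ tends to $1/2$. On $[0,1)$ the step function $m$ has jumps of size at most one, because the values of $h$ are distinct. Hence $m(\varphi')+1\ge N/3$ for some $\varphi'\in[1/4,\varphi_N)$.

An inequality valid on a node of (6) becomes valid on the corresponding node of (5) when we substitute $\varphi=\varphi'$. An improving point of the relaxation for (5), together with the coordinate $\varphi'$, is therefore an improving point of the relaxation for (6). ∎

It remains to study problem (5), uniformly over $\varphi\in[1/4,3/4]$. We write $m=m(\varphi)$.

The lower bounds are proved on an interval near the optimum, where the short gaps are very narrow. For $\theta\in[N^{-1/9}/4,\,1/4]$, define

$$\omega=\frac{400\Delta}{\theta N},\qquad J_0=[\rho_0,\rho],\qquad w(\rho_0)=(1-\theta/4)\omega,\quad w(\rho)=\omega.$$

Both $\omega$ and $\rho$ tend to zero, uniformly in $\theta$. *Discard* a scenario if $h>\varphi$, or if its gap is long and $q>\rho_0$. The other scenarios are *kept*.

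**Lemma 2.**

1. *The length of $J_0$ satisfies $|J_0|\ge\theta/\ln^2N$.*
2. *If the gap of a kept scenario meets $J_0$, it is short and has length at most $\omega$.*
3. *At least $m+\frac{N\varphi}3(1-\theta/4)\omega-5\Delta$ scenarios are kept.*

*Proof.* Since $\omega\ge1600\Delta/N$, we have $\rho_0\ge2/\ln N$. Also $1/\rho_0-1/\rho=-\ln(1-\theta/4)\ge\theta/4$. Multiplying by $\rho\rho_0$ gives assertion 1.

Kept long gaps miss $J_0$. A short gap that meets $J_0$ has $p<\rho$, so its length $w(p)$ is at most $\omega$. This is assertion 2.

The kept scenarios are those lying in two disjoint boxes, of total probability at least $\frac{2\varphi}3+\frac\varphi3\big((1-\theta/4)\omega-\omega^2/2\big)$. Assertion 3 follows from (9), (10) and $N\omega^2\le\Delta$. ∎

## 5 Lower Bounds

In Example 1, switching a scenario on can cost half of the available interval, while switching it off costs one unit of the objective. We show that about $\frac12\log_2N$ steps of the first kind and $\sqrt N$ steps of the second kind can be taken in any order without closing the node.

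**Theorem 3.** *In Example 1, almost surely, for all large $N$ and all $1\le t\le N^{1/9}$, both problems satisfy*

$$\log_2T_N(t)\ge\tfrac14\log_2^2N-2\log_2t\,\log_2N-O(\log N\log\log N),$$

*with an absolute implied constant.*

*Proof.* Put

$$\theta=\frac1{4t},\qquad L=24t^2\omega,\qquad j_0=\Big\lfloor\log_2\frac{|J_0|}{L}\Big\rfloor,\qquad z_0=\lfloor\Delta\rfloor.$$

By Lemma 2,

$$\tfrac12\log_2N-4\log_2t-O(\log\log N)\le j_0\le\log_2N,\tag{11}$$

and the left side is positive for large $N$.

A *commitment* fixes all binary variables of some scenarios. It must switch off every discarded scenario. For integers $j,z\ge0$, it has *type* $(j,z)$ if the following conditions hold:

- at most $z_0-z$ kept scenarios are off;
- every on scenario has the left or the right pattern;
- the pieces of the on scenarios contain a common closed interval $J\subset J_0$ with $|J|+\omega\ge2^jL$.

A commitment *covers* a node if it includes every variable fixing made on the path to that node. The commitment consisting of the discarded scenarios alone has type $(j_0,z_0)$ and covers the root.

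*Step 1: a fractional point.* Let a commitment of type $(j,z)$ cover a node $F$. We construct an improving point of $R_t(F)$.

Shorten $J$ by $t\omega$ at each end. Let $\ell=|J|-2t\omega$ be the remaining length, and let $\mu$ be the uniform distribution on the shortened interval. Put $\varepsilon=(1-\theta)\omega/\ell<1$. Call a scenario *critical* if it is uncommitted and its gap meets $J$.

The coordinate $u$ of our point is the mean $\bar u$ of $\mu$. Its blocks are as follows.

- A committed off scenario has its committed binary variables, $y=e_1$ and $\lambda=3$.
- Any other noncritical scenario has a left or right piece containing $J$. It is on, with that pattern, the corresponding $y$, and $\lambda=\lambda_x(\bar u)$. Its block is an affine function of $u$ on $J$.
- For a critical scenario with gap $(p,q)$, let $\tau$ be the average of $\mu(-\infty,p]$ and $\mu(-\infty,q)$. Set $\delta=1-\varepsilon$ and $\lambda=\int\lambda_x\,d\mu-\varepsilon/2$. For $(y,\eta,\zeta)$, take $\tau$ times its left value plus $1-\tau$ times its right value.

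A critical scenario has a short gap, $h\le\varphi$, and $\min J<q<\max J+\omega$. By (9), there are at most $N\varphi(|J|+\omega)/3+\Delta$ of them. Since $|J|+\omega\ge L$,

$$\frac{\ell}{|J|+\omega}\ge1-\frac{3t\omega}L=1-\frac\theta2.$$

Using $1-\theta\le(1-\theta/2)^2$, we find that the sum of $1-\delta_\nu$ over critical scenarios is at most $\frac{N\varphi}3(1-\theta/2)\omega+\Delta$. Lemma 2 now gives

$$\sum_\nu\delta_\nu\ge m+\frac{N\varphi\theta\omega}{12}-7\Delta\ge m+\Delta.\tag{12}$$

Thus the point is improving.

*Step 2: the point lies in $R_t(F)$.* We apply (R) to a set $S$ of at most $t$ scenarios.

The union of the critical gaps in $S$ consists of disjoint open intervals, each of length at most $t\omega$. On each such interval $G$, multiply $\mu$ by $1-\theta$. Place the removed mass at the two endpoints of $G$ so that the mean is unchanged. Denote the resulting distribution by $\mu_S$. It has mean $\bar u$, and it is supported in $J$ because of the margins of length $t\omega$. The mass moved within any one $G$ is at most

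$$\theta t\omega/\ell=\omega/(4\ell).\tag{13}$$

Let $\xi$ be uniform on $(0,1)$, and let $u$ be the $\xi$-quantile of $\mu_S$. Give the noncritical scenarios the blocks from Step 1, evaluated at this $u$. They have the required means because they are affine on $J$. Switch off the critical scenarios outside $S$, using (F2).

Now take a critical scenario in $S$, with gap $(p,q)$. Put $\xi_-=\mu_S(-\infty,p]$ and $\xi_+=\mu_S(-\infty,q)$. No new atom lies in the gap, so

$$\xi_+-\xi_-=(1-\theta)\mu(p,q)\le\varepsilon.$$

Only the interval $G$ containing this gap can change the masses of the two half-lines. By (13),

$$|\xi_\pm-\tau|\le\frac\omega{2\ell}+\frac\omega{4\ell}\le\varepsilon.$$

Hence some closed interval $I\subset[0,1]$ of length $\varepsilon$ contains $\xi_-$, $\xi_+$ and $\tau$.

Switch the scenario off exactly when $\xi\in I$. Give $(y,\eta,\zeta)$ its left value when $\xi\le\tau$, and its right value otherwise. If $\xi$ is to the left of $I$, then $u\le p$. If $\xi$ is to the right of $I$, then $u\ge q$. In both cases (F1) holds with $\lambda=\lambda_x(u)$. The variables $\delta,y,\eta,\zeta$ have the required means.

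For $\xi\in I$, let $\lambda$ be the constant

$$\lambda_0=\mathbf E[\lambda_x(u)\mid\xi\in I]-\frac12+\frac1\varepsilon\int\lambda_x\,d(\mu-\mu_S).$$

This gives $\lambda$ the required mean. It remains to check that $\lambda_0\in\Lambda^*$.

The first term lies in $[3-|J|,3]$, because the gap meets $J$. The function $\lambda_x$ is 1-Lipschitz, and it is affine on the closure of every interval $G$ except the one containing the gap. By (13), the last term has absolute value at most $t\omega$. Since $|J|$ and $t\omega$ tend to zero, $\lambda_0\in[2,3]\subset\Lambda^*$.

By (F2), the off block is feasible. The random point agrees with the commitment, so it lies in $F$. Thus $F$ is not $t$-closed.

*Step 3: counting leaves.* Fix a tree with $t$-closed leaves. We claim that a node covered by a commitment of type $(j,z)$ has at least $\binom{j+z}j$ leaves in its subtree. We use induction on the size of the subtree. The claim is trivial if $j=0$ or $z=0$.

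Let $j,z\ge1$. By Step 2 the node is not a leaf. It branches on a variable of some scenario $\nu$. If $\nu$ is committed, the same commitment covers one child, and the induction hypothesis applies.

Suppose that $\nu$ is uncommitted. Its gap either misses $J$ or has length at most $\omega$. Its left or right piece therefore contains a closed interval $J'\subset J$ with $|J'|+\omega\ge(|J|+\omega)/2$. Switching $\nu$ on with that pattern gives a commitment of type $(j-1,z)$, which covers one child.

The other child is covered by a commitment that switches $\nu$ off. Indeed, if the branching variable is $\delta_\nu$, that child has $\delta_\nu=0$. If it is a pattern variable, we give it the required value, since an off scenario may have any pattern. This commitment has type $(j,z-1)$. The two subtrees together have at least

$$\binom{j-1+z}{j-1}+\binom{j+z-1}{j}=\binom{j+z}j$$

leaves, which proves the claim.

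At the root we obtain $T_N(t)\ge\binom{j_0+z_0}{j_0}\ge(z_0/j_0)^{j_0}$. Since $\log_2(z_0/j_0)\ge\frac12\log_2N-O(1)$, the bound follows from (11). Lemma 1 transfers it to problem (6). ∎

In Example 2 we can allow a stronger branching scheme. Define $T'_N(t)$ in the same way as $T_N(t)$, except that a node may be split by an arbitrary Boolean function of the binary variables of at most $t$ scenarios. Then $T'_N(t)\le T_N(t)$.

**Theorem 4.** *In Example 2, almost surely, for all large $N$ and all $t\ge1$, both problems satisfy*

$$\log_2T'_N(t)\ge\Big\lfloor\frac{\sqrt N}{32000\,t\ln^3N}\Big\rfloor.$$

*Proof.* Take $\theta=1/4$ and $n_0=\lfloor|J_0|/(5\omega)\rfloor$. By Lemma 2,

$$\Big\lfloor\frac{\sqrt N}{32000\ln^3N}\Big\rfloor\le n_0\le\Delta.$$

We may assume $t\le n_0$, since otherwise the assertion is trivial.

Here a commitment fixes $\delta_\nu$ for at most $n_0$ kept scenarios. A binary vector is *admissible* for it if the vector agrees with it, all discarded scenarios are off, and all patterns are standard. The commitment covers a node if every admissible vector satisfies the branching decisions leading to that node.

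A covered node $F$ is not $t$-closed. To see this, let $\bar u$ be the midpoint of $J_0$. Consider the point with $u=\bar u$, all patterns standard, and all $y^\nu=e_1$. For scenarios that are discarded or committed to be off, set $\delta=0$ and $\lambda=3$. For all others, set $\delta=1$ and $\lambda=3-\bar u$. By Lemma 2, $\sum_\nu\delta_\nu\ge m+\Delta$, so the point is improving.

Given a set $S$ of at most $t$ scenarios, switch on the scenarios committed to be on and the uncommitted kept scenarios in $S$. Switch off all others, with $\lambda=3$. This binary vector is admissible. The gaps of the on scenarios cover at most $2n_0\omega\le\frac25|J_0|$ of $J_0$, so each half of $J_0$ has a point outside them. Let $u$ take two such values, with mean $\bar u$, and set $\lambda=3-u$ in the on blocks. This random element of $F$ verifies (R).

Now follow the tree from the root, starting with the empty commitment. If the branching function is constant on the admissible vectors, pass to the child that they select. Otherwise each child is selected by some admissible vector. Each child is then covered after at most $t$ further scenarios are committed.

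The second case can be applied $\lfloor n_0/t\rfloor$ times along every path, and no covered node is a leaf. Hence there are at least $2^{\lfloor n_0/t\rfloor}$ leaves. Lemma 1 gives the same bound for problem (6). ∎

Combining Theorems 1–4 gives matching bounds.

**Corollary 1.** *Let $1\le t=N^{o(1)}$. Almost surely, for both criteria,*

$$T_N(t)=N^{(1/4+o(1))\log_2N}\quad\text{in Example 1},\qquad T_N(t)=\exp\big(N^{1/2+o(1)}\big)\quad\text{in Example 2}.$$

With constant $\gamma_i$, problem (5) in Example 1 is a mixed integer linear program. Its smallest ordinary branch-and-bound tree also has $N^{(1/4+o(1))\log_2N}$ leaves, by Theorems 1 and 3. The cuts therefore do not change the leading constant.

**Remark 1.** The points constructed for problem (5) satisfy $\sum_\nu\delta_\nu\ge m+\Delta$. Both lower bounds for (5) thus remain valid if a node is pruned as soon as its bound is below $\alpha_N+N^{-1/2}\ln N$. Solving the sample problem only to its statistical accuracy does not avoid them.

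**Remark 2.** Under the assumptions of Theorem 1 with $r=1$, a modest change gives trees with $O(N^2)$ leaves. Add a binary variable for each event "scenario $\nu$ is on with a given pattern". Branch on these variables in decreasing order of the least point of $V$ in the corresponding piece, with empty pieces first. If all of them are zero, all scenarios are off.

Otherwise, stop at the first one that equals 1, and let $v$ be the least point of $V$ in its piece. Any piece that has not been excluded either contains $v$ or is disjoint from the selected piece. Branch in turn on the scenarios failing at $v$, as in Theorem 1. Every on branch is infeasible or satisfies (E2), and the final off branch satisfies (E1). There are $O(N)$ stopping points, each with $O(N)$ leaves.

Theorem 4 shows that branching on such events gives no polynomial bound in Example 2.

## 6 Conclusion

We have determined the worst-case size of variable-branching trees for the reduction of [1] in two settings. With one leader's variable and the convexity assumptions of Theorem 1, the size is $N^{(1/4+o(1))\log_2N}$. With polynomial data and all valid inequalities on $N^{o(1)}$ scenarios, it is $\exp(N^{1/2+o(1)})$. Each bound is attained almost surely by one fixed problem with positive coefficients, under both criteria. In these problems, an optimal strategy can be found by sorting the endpoints of the gaps for each candidate level.

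The bounds are asymptotic, and the constants have not been optimized. The lower bounds do not cover branching on $u$, dense cuts, or preprocessing that removes feasible points. Theorem 3 is also specific to the binary variables of [1], as Remark 2 shows. For $r\ge2$, the best constant in the first assertion of Theorem 1 remains to be found.
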